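# Critical angles and Nash angles of spectral cones: the exact range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical angle of a convex cone can be arbitrarily small compared with the maximal angle. We show that this cannot happen for spectral closed convex cones of symmetric matrices of a given order $n\ge 3$. For every such $n$ we determine all possible pairs formed by a proper critical angle and the maximal angle, and all possible pairs formed by a proper Nash angle and the maximal angle. Both answers are governed by one constant, equal to $1/\sqrt{n-1}$ for even $n$ and to $\sqrt n/(n-1)$ for odd $n$. As a consequence, we obtain the exact infimum of the Nash threshold coefficient over the spectral cones of order $n$. It exceeds the infimum for elliptic cones precisely when $n\le 9$.

**Mathematical subject classification:** 52A40, 90C26, 15A42.

**Key words:** spectral cones, maximal angle, critical angle, Nash angular equilibria, Nash threshold coefficient, permutation invariance.

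## 1 Introduction

Let $n\ge3$. The space $\mathbb R^n$ carries its standard inner product, and the space $\mathbb S_n$ of real symmetric matrices of order $n$ carries the product $\langle A,B\rangle=\operatorname{trace}(AB)$. The word *cone* stands for a closed convex cone other than $\{0\}$ and the whole space. We write $K^+$ for the dual of a cone $K$, and $\theta_{\max}(K)$ for the largest angle between two unit vectors of $K$. The following terminology is that of Iusem and Seeger [5, 6].

**Definition 1.** *Let $u,v$ be unit vectors of a cone $K$, forming an angle $\theta$.*

i) *$(u,v)$ is a critical pair, and $\theta$ a critical angle, if $v-(\cos\theta)u$ and $u-(\cos\theta)v$ belong to $K^+$.*

ii) *$(u,v)$ is a Nash angular equilibrium, and $\theta$ a Nash angle, if $\langle u,x\rangle\ge\cos\theta$ and $\langle v,x\rangle\ge\cos\theta$ for every unit vector $x\in K$.*

*In both cases, the pair and the angle are called proper when $0<\theta<\pi$. The Nash threshold coefficient $\beta_K$ is the largest $\beta\in[0,1]$ such that every Nash angle $\theta$ of $K$ satisfies*
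$$\sin(\theta/2)\ge\beta\sin(\theta_{\max}(K)/2).$$

The maximal angle is a Nash angle, and Nash angles are critical. Critical pairs are the stationary points of the angle maximization problem, and Nash equilibria are the pairs at which alternating maximization stops. One therefore wants to know how far such pairs can be from optimal.

For general cones the situation is known. A critical angle carries no guarantee, since an elliptic cone of given maximal angle can have an arbitrarily small proper critical angle [5, Theorem 2]. A Nash angle does carry one: in dimension at least three, the infimum of $\beta_K$ over all cones is $\sqrt3/3$, see [6].

Two special classes are studied in [5]. For the first one, the elliptic cones, the infimum of $\beta_K$ is shown to be $\sqrt2/2$. The second class consists of the *spectral* cones, that is, the cones $\mathcal M\subset\mathbb S_n$ that are invariant under orthogonal conjugation. Their angular analysis is reduced in [5] to that of permutation invariant cones in $\mathbb R^n$, but the sizes of their critical angles are not compared. This suggests the question treated here:

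*How small can a proper critical angle, or a proper Nash angle, of a spectral cone be when the maximal angle is given?*

The answer depends on the parity of $n$, through the constant
$$c_n=\begin{cases}1/\sqrt{n-1}&\text{if $n$ is even},\\ \sqrt n/(n-1)&\text{if $n$ is odd}.\end{cases}$$
Let $0<\theta\le\Theta<\pi$. We prove that some spectral cone in $\mathbb S_n$ has maximal angle $\Theta$ and admits $\theta$ as a critical angle if and only if
$$\tan\frac\theta2\ \ge\ c_n\tan\frac\Theta2. \tag{1}$$
For Nash angles, the necessary and sufficient condition is (1) together with
$$\cos\theta\ \le\ \cos\frac\theta2\cos\frac\Theta2-c_n\sin\frac\theta2\sin\frac\Theta2. \tag{2}$$
It follows that the infimum of the Nash threshold coefficient over the spectral cones in $\mathbb S_n$ is
$$\beta_n=\frac{c_n+\sqrt{c_n^2+3}}{3}. \tag{3}$$

Later work has gone in several directions. The commutation principle of [5] was extended to Euclidean Jordan algebras in [8]. Critical angles between two cones are studied in [9], and their computation in [1, 2]. The ratio between the circumradius and the inradius of a cone is the subject of [3], and the cones for which criticality coincides with antipodality are examined in [10]. We know of no earlier bound of type (1) or (2) for spectral cones.

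The starting point of our argument is the classical formula for the variance of a permuted inner product, see [4]. It implies that the permuted inner products of two zero-sum unit vectors spread over a range of length at least $2/\sqrt{n-1}$, a fact posed as an olympiad problem in [11]. This accounts for the value of $c_n$ when $n$ is even. Two further steps are needed: a refinement that detects odd $n$, and a passage from the zero-sum hyperplane to the sphere that loses nothing. Both are carried out in Section 2. Section 3 draws the consequences for spectral cones.

## 2 Angular analysis of permutation orbits

Let $\Pi_n$ be the group of permutation matrices and let $e=n^{-1/2}(1,\dots,1)$. We decompose $x\in\mathbb R^n$ as
$$x=x_0e+x',\qquad x_0=\langle x,e\rangle,\quad x'\in e^\perp,$$
and call $x_0$ the *height* of $x$. The *half-angle* of a pair of unit vectors is half the angle between them.

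### 2.1 Averaging over permutations

The first lemma is the classical formula mentioned above.

**Lemma 1.** *Let $a,b\in\mathbb R^n$ and let $P$ be uniformly distributed on $\Pi_n$. Then $\langle a,Pb\rangle$ has mean $a_0b_0$ and variance $\|a'\|^2\|b'\|^2/(n-1)$.*

*Proof.* One has $\langle a,Pb\rangle=a_0b_0+\langle a',Pb'\rangle$, and $Pb'$ has mean zero. The mean of $(Pb')(Pb')^T$ has equal diagonal entries and equal off-diagonal entries. It annihilates $e$ and has trace $\|b'\|^2$. Hence it equals $\|b'\|^2(I-ee^T)/(n-1)$. □

In particular, if $a,b\notin\mathbb Re$ and $\langle a,Pb\rangle\ge\kappa$ for all $P\in\Pi_n$, then $a_0b_0>\kappa$.

Parity enters through the next lemma. Put
$$\varepsilon_3=\frac35,\qquad \varepsilon_4=\frac12,\qquad \varepsilon_n=\frac1{\sqrt{n-1}}\quad(n\ge5).$$
Note that $\varepsilon_n\le c_n$ for all $n\ge 3$, and that $\varepsilon_n\le1/2$ for $n\ge4$.

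**Lemma 2.** *Let $L>0$, and let $\xi,\eta\in e^\perp$ satisfy $|\xi_j|\le L+\eta_j$ for $j=1,\dots,n$. Then, with $N(\cdot)=\sqrt{(n-1)/n}\,\|\cdot\|$,*
$$c_nN(\xi)\le L+\varepsilon_nN(\eta).$$

*Proof.* By homogeneity, take $L=1$. Put $X=\|\xi\|/\sqrt n$, $r=\|\eta\|/\sqrt n$ and $\zeta_j=1+\eta_j$. The numbers $\zeta_j$ are nonnegative, have sum $n$, and have mean square $1+r^2$. Therefore
$$X^2\le1+r^2,\qquad r^2\le n-1. \tag{4}$$
We distinguish three cases.

i) *$n$ is even.* For $n\ge6$ the claim is $X\le1+r$, which follows from (4). For $n=4$ the claim is $X\le1+\sqrt3\,r/2$, and (4) gives $X^2\le1+\sqrt3\,r$.

ii) *$n=2k+1\ge5$.* The claim is $X^2\le\frac{n-1}n(1+r)^2$. If $r\ge1/2$, then
$$r+1/r\le\sqrt{n-1}+2\le2n-2.$$
This yields $1+r^2\le\frac{n-1}n(1+r)^2$, so (4) is enough.

Let $r\le1/2$. Let $a$ be the mean of the numbers $|\xi_j|$ and $b$ their standard deviation, so that $X^2=a^2+b^2$. By the Cauchy-Schwarz inequality,
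$$X^2\le\frac1n\sum_j|\xi_j|\zeta_j=a+\frac1n\sum_j(|\xi_j|-a)\eta_j\le a+br.$$
Thus $b(b-r)\le a-a^2\le1/4$, and so $b\le r+1/2$. After changing $\xi$ into $-\xi$ if necessary, the indices with $\xi_j>0$ lie in a set $J$ of exactly $k$ elements. Since $\xi$ and $\eta$ have zero sum,
$$na\le2\sum_{j\in J}\zeta_j=n-1+\sum_{j\in J}\eta_j-\sum_{j\notin J}\eta_j\le n-1+nr.$$
Consequently $X^2\le\frac{n-1}n+r(\frac32+r)$. The claim follows because
$$\tfrac32+r\le\tfrac45(2+r)\le\tfrac{n-1}n(2+r).$$

iii) *$n=3$.* Put $s=\sqrt2\,r\in[0,2]$. The claim is $\frac32X^2\le(1+\frac35s)^2$. Number the coordinates so that $\xi_1\ge\xi_3\ge\xi_2$. Then
$$\tfrac32X^2=f(\xi_1,-\xi_2),\qquad\text{where } f(a,b)=a^2-ab+b^2.$$
The function $f$ is convex, and its gradient at $(\xi_1,-\xi_2)$ is the nonnegative vector $(\xi_1-\xi_3,\xi_3-\xi_2)$. Hence $\frac32X^2\le f(\zeta_1,\zeta_2)$. With $y=\eta_1+\eta_2$, one has $s^2=y^2+(\eta_1-\eta_2)^2/3$ and
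$$f(\zeta_1,\zeta_2)=\Big(1+\frac y2\Big)^2+\frac34(\eta_1-\eta_2)^2=1+y-2y^2+\frac94s^2.$$
Using this with $|y|\le s$ when $s\le1/2$, and using (4) otherwise, we get
$$\frac32X^2\le\begin{cases}(1+s/2)^2&\text{if }0\le s\le1/4,\\ 9/8+9s^2/4&\text{if }1/4\le s\le1/2,\\ 3/2+3s^2/4&\text{if }1/2\le s\le2.\end{cases}$$
The first bound is sufficient. Subtracting $(1+\frac35s)^2$ from either of the other two leaves a convex function of $s$, so only the values $s=1/4,\ 1/2,\ 2$ need checking. There the required inequalities are $\frac{81}{64}\le\frac{529}{400}$, $\frac{27}{16}\le\frac{169}{100}$ and $\frac92\le\frac{121}{25}$. □

We now apply Lemma 2 on each coset of the group of cyclic shifts.

**Lemma 3.** *Let $p,q,m,w\in e^\perp$ and $L\in\mathbb R$ satisfy*
$$|\langle p,Pq\rangle|\le L+\langle m,Pw\rangle\qquad\forall P\in\Pi_n.$$
*Then $c_n\|p\|\|q\|\le L+\varepsilon_n\|m\|\|w\|$.*

*Proof.* Averaging gives $L\ge0$, and by a limiting argument we may suppose $L>0$. Let $S\in\Pi_n$ be a cycle of length $n$. For $P\in\Pi_n$ define
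$$\xi_j(P)=\langle p,S^jPq\rangle,\qquad\eta_j(P)=\langle m,S^jPw\rangle\qquad(j=1,\dots,n).$$
Both vectors have zero sum, because $S+\dots+S^n$ vanishes on $e^\perp$. Lemma 2 gives
$$c_nN(\xi(P))\le L+\varepsilon_nN(\eta(P)).$$
By Lemma 1, the root mean squares of $N(\xi(P))$ and $N(\eta(P))$ over $\Pi_n$ are $\|p\|\|q\|$ and $\|m\|\|w\|$, respectively. The triangle inequality in $L^2(\Pi_n)$ completes the proof. □

### 2.2 Weighted sums and differences

The difference of two unit vectors of unequal heights does not lie in $e^\perp$, and it shrinks when projected there. The next lemma offsets this loss by weighting the two vectors.

**Lemma 4.** *Let $u\ne v$ be unit vectors with positive heights and half-angle $\phi$. Let $\tau\in[0,1]$ and $h=\tau\tan^2\phi$, and let $\alpha\ge0$ satisfy*
$$\alpha(1+h)^2\le(2-\tau)h+\min\{1,2\tau\}. \tag{5}$$
*Put $d=(u_0-v_0)/(u_0+v_0)$, and define $m,p\in\mathbb R^n$ by*
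$$m+p=(1-\tau d)u,\qquad m-p=(1+\tau d)v.$$
*Then $p_0=(1-\tau)d\,(u_0+v_0)/2$, and there is $r\in(0,1]$ such that*
$$\|p'\|\ge r\sin\phi,\qquad m_0^2+\alpha\|m'\|^2\le r^2\cos^2\phi. \tag{6}$$

*Proof.* The vectors $\bar m=(u+v)/2$ and $\bar p=(u-v)/2$ are orthogonal, with lengths $\cos\phi$ and $\sin\phi$. One has $m=\bar m-\tau d\,\bar p$, $p=\bar p-\tau d\,\bar m$ and $\bar p_0=d\,\bar m_0$. Put $z=d/\tan\phi$ and $\omega=z^2/(1+z^2)$. Then
$$\begin{aligned}p_0&=(1-\tau)d\,\bar m_0,&\qquad\|p\|^2&=(1+\tau^2z^2)\sin^2\phi,\\ m_0&=(1-hz^2)\bar m_0,&\|m\|^2&=(1+h^2z^2)\cos^2\phi.\end{aligned}$$
Bessel's inequality for $e$ and the orthogonal pair $(\bar m,\bar p)$ reads $\bar m_0^2\le\cos^2\phi/(1+z^2)$. Hence
$$\frac{\|p'\|^2}{\sin^2\phi}\ge1+\tau^2z^2-(1-\tau)^2\omega\ge1+(2\tau-1)\omega.$$
Condition (5) forces $\alpha\le1$. Since $m_0^2+\alpha\|m'\|^2=\alpha\|m\|^2+(1-\alpha)m_0^2$, we also get
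$$\begin{aligned}\frac{m_0^2+\alpha\|m'\|^2}{\cos^2\phi}&\le\alpha(1+h^2z^2)+(1-\alpha)\frac{(1-hz^2)^2}{1+z^2}\\&=1+\omega\big[\alpha(1+h)^2-1-2h+h^2z^2\big].\end{aligned}$$
Now $hz^2=\tau d^2\le\tau$, so by (5) the bracket is at most $\min\{0,2\tau-1\}$. Take $r^2=1+\omega\min\{0,2\tau-1\}$. □

### 2.3 A four-point inequality

All the angular bounds of this note come from the following theorem.

**Theorem 1.** *Let $u\ne v$ and $x\ne y$ be unit vectors of $\mathbb R^n$ with positive heights. Let $\phi$ and $\psi$ be the half-angles of $(u,v)$ and $(x,y)$. Suppose that $\kappa\ge0$ and*
$$\langle a,Pb\rangle\ge\kappa\qquad\forall a\in\{u,v\},\ b\in\{x,y\},\ P\in\Pi_n. \tag{7}$$
*Then*
$$\kappa\le\cos\phi\cos\psi-c_n\sin\phi\sin\psi. \tag{8}$$

*Proof.* Denote the right-hand side of (8) by $F(\phi,\psi)$. Both half-angles lie in $(0,\pi/2)$, and the two pairs play symmetric roles. In Steps 1 to 3 we assume that $F(\phi,\psi)\ge0$. Step 4 shows that this assumption always holds.

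*Step 1: We treat the case $\phi,\psi\ge\pi/4$.* Since $\sqrt{u_0v_0}\le(u_0+v_0)/2\le\cos\phi$, and likewise for $(x,y)$, we can write
$$\sqrt{u_0v_0}=r_1\cos\phi,\qquad\sqrt{x_0y_0}=r_2\cos\psi,\qquad r_1,r_2\in(0,1].$$
As $\cos2\phi$ and $\cos 2\psi$ are nonpositive,
$$\begin{aligned}-\langle u',v'\rangle&=r_1^2\cos^2\phi-\cos2\phi\ge r_1^2\sin^2\phi,\\ -\langle x',y'\rangle&=r_2^2\cos^2\psi-\cos2\psi\ge r_2^2\sin^2\psi.\end{aligned} \tag{9}$$
In particular, none of the four vectors lies in $\mathbb Re$. By Lemma 1, the four numbers $f_{ab}=a_0b_0-\kappa$ are positive. Condition (7) says that $\langle a',Pb'\rangle\ge-f_{ab}$. Choose $\lambda,\mu>0$ with
$$\lambda\mu=\sqrt{f_{vy}/f_{ux}},\qquad\lambda/\mu=\sqrt{f_{vx}/f_{uy}},$$
and define $m,p,w,q\in e^\perp$ by
$$m+p=\lambda u',\quad m-p=v'/\lambda,\quad w+q=\mu x',\quad w-q=y'/\mu.$$
Each of the four products $\langle m\pm p,P(w\pm q)\rangle$ is bounded below by $-\sqrt{f_{ux}f_{vy}}$ or by $-\sqrt{f_{uy}f_{vx}}$. For $A,B\ge\kappa\ge0$ one has $(A-\kappa)(B-\kappa)\le(\sqrt{AB}-\kappa)^2$. Hence all four products are at least $-L$, where
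$$L=r_1r_2\cos\phi\cos\psi-\kappa.$$
Adding the two products with equal signs, and then the two with opposite signs, gives $|\langle p,Pq\rangle|\le L+\langle m,Pw\rangle$.

The quantities estimated in (9) are $\|p\|^2-\|m\|^2$ and $\|q\|^2-\|w\|^2$. So Lemma 3 and the inequality $\varepsilon_n\le c_n$ yield
$$\begin{aligned}L&\ge c_n\big(\|p\|\|q\|-\|m\|\|w\|\big)\\&\ge c_n\sqrt{(\|p\|^2-\|m\|^2)(\|q\|^2-\|w\|^2)}\ \ge\ c_nr_1r_2\sin\phi\sin\psi.\end{aligned}$$
Thus $\kappa\le r_1r_2F(\phi,\psi)\le F(\phi,\psi)$.

*Step 2: We choose parameters for the remaining case.* By symmetry, suppose that $\psi\le\pi/4$. Put $T=\tan^2\phi$ and
$$(\tau_1,\alpha_1)=\begin{cases}\Big(\dfrac12,\ \dfrac{4+3T}{(2+T)^2}\Big)&\text{if }T\le2,\\[2ex] \Big(\dfrac1T,\ \dfrac{2T+1}{4T}\Big)&\text{if }T\ge2,\end{cases}\qquad\qquad\alpha_2=\cos^2\psi.$$
For the pair $(u,v)$, the parameters $(\tau_1,\alpha_1)$ satisfy (5) with equality. For the pair $(x,y)$, the parameters $(\tau_2,\alpha_2)$ satisfy (5) for every $\tau_2\in[1/2,1]$. Indeed, $h\le\tan^2\psi$ implies $\alpha_2(1+h)^2\le1+h$.

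We claim that
$$\alpha_1\alpha_2\ge\varepsilon_n^2. \tag{10}$$
The number $\alpha_1$ decreases with $T$ and stays above $1/2$, while $\alpha_2\ge1/2$. This settles the case $n\ge4$.

For $n=3$, the assumption $F(\phi,\psi)\ge0$ means $T\tan^2\psi\le4/3$, so we also have $\alpha_2\ge3T/(3T+4)$. Therefore
$$\alpha_1\alpha_2\ge\begin{cases}\frac{18}{25}\cdot\frac12=\frac9{25}&\text{if }T\le4/3,\\[1ex] \frac{3T}{(2+T)^2}\ge\frac9{25}&\text{if }4/3\le T\le2,\\[1ex] \frac{3(2T+1)}{4(3T+4)}\ge\frac38&\text{if }T\ge2.\end{cases}$$
In the last two lines we used that the fractions increase with $T$ on the indicated intervals. This proves (10).

*Step 3: We treat the case $\psi\le\pi/4$.* Let $\tau_2\in[1/2,1]$, to be fixed below. Lemma 4 provides $d_1,m,p,r_1$ for the pair $(u,v)$, and $d_2,w,q,r_2$ for the pair $(x,y)$. Write $s_i=\tau_id_i\in(-1,1)$. Multiplying the inequalities (7) by the positive weights $(1\pm s_1)(1\pm s_2)$ and adding them in pairs, we obtain
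$$\begin{aligned}\langle m,Pw\rangle+\langle p,Pq\rangle&\ge\kappa(1+s_1s_2),\\ \langle m,Pw\rangle-\langle p,Pq\rangle&\ge\kappa(1-s_1s_2).\end{aligned}$$
In other words,
$$\big|\langle p',Pq'\rangle+p_0q_0-\kappa s_1s_2\big|\le m_0w_0-\kappa+\langle m',Pw'\rangle\qquad\forall P\in\Pi_n. \tag{11}$$
Let $H=(u_0+v_0)(x_0+y_0)/4$. Averaging (7) shows that $H\ge\kappa$, and Lemma 4 gives
$$p_0q_0-\kappa s_1s_2=d_1d_2\big[(1-\tau_1)(1-\tau_2)H-\kappa\tau_1\tau_2\big].$$
The bracket is nonnegative at $\tau_2=1/2$, because $\tau_1\le1/2$. It is nonpositive at $\tau_2=1$. Fix $\tau_2\in[1/2,1]$ so that it vanishes. Lemma 3 then applies to (11) and gives
$$\kappa\le m_0w_0+\varepsilon_n\|m'\|\|w'\|-c_n\|p'\|\|q'\|.$$
By (10), the Cauchy-Schwarz inequality and (6),
$$\begin{aligned}\kappa&\le\sqrt{m_0^2+\alpha_1\|m'\|^2}\ \sqrt{w_0^2+\alpha_2\|w'\|^2}-c_n\|p'\|\|q'\|\\&\le r_1r_2F(\phi,\psi)\ \le\ F(\phi,\psi).\end{aligned}$$

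*Step 4: We exclude $F(\phi,\psi)<0$.* Suppose that this occurs. For $t\ge0$, let $x(t)$ and $y(t)$ be the normalizations of $x+te$ and $y+te$. Their half-angle $\psi(t)$ is continuous in $t$ and tends to $0$ as $t\to\infty$. Since $F(\phi,0)>0$, there is $t>0$ with $F(\phi,\psi(t))=0$, and then $\psi(t)>0$.

For $a,b,P$ as in (7), one has $\langle a,P(b+te)\rangle\ge ta_0>0$. So the vectors $u,v,x(t),y(t)$ satisfy (7) with a strictly positive constant. By Steps 1 to 3, this constant is at most $F(\phi,\psi(t))=0$, a contradiction. □

## 3 Angular bounds for spectral cones

Spectral cones $\mathcal M\subset\mathbb S_n$ correspond bijectively to permutation invariant cones $K\subset\mathbb R^n$ through
$$\mathcal M=\{A\in\mathbb S_n:\lambda(A)\in K\},$$
where $\lambda(A)$ lists the eigenvalues of $A$ in nondecreasing order [5, Lemma 2].

**Lemma 5.** *The cones $\mathcal M$ and $K$ have the same maximal angle, the same proper critical angles and the same Nash angles.*

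*Proof.* The first two assertions are Theorems 4 and 5 of [5]. By Remark 3 of [5], every Nash angle of $\mathcal M$ is a Nash angle of $K$.

Conversely, let $(u,v)$ be a Nash angular equilibrium of $K$, and let $B\in\mathcal M$ have unit norm. By the theorems of Schur and Birkhoff, the diagonal of $B$ is a convex combination of permutations of $\lambda(B)$. These are unit vectors of $K$. Hence $\langle\operatorname{diag}(u),B\rangle$ and $\langle\operatorname{diag}(v),B\rangle$ are at least $\langle u,v\rangle$. So $(\operatorname{diag}(u),\operatorname{diag}(v))$ is a Nash angular equilibrium of $\mathcal M$. □

Part (a) of the next lemma is the link between a cone and its dual studied in [7].

**Lemma 6.** *Let $K\subset\mathbb R^n$ be a permutation invariant cone with a proper critical angle $\theta$. Then:*

(a) *$K^+$ contains two unit vectors forming the angle $\pi-\theta$.*

(b) *After replacing $K$ by $-K$ if necessary, all nonzero vectors of $K$ and of $K^+$ have positive height. In particular, $\theta_{\max}(K)<\pi$.*

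*Proof.* Let $(u,v)$ be a critical pair with angle $\theta$. The vectors
$$\frac{v-(\cos\theta)u}{\sin\theta},\qquad\frac{u-(\cos\theta)v}{\sin\theta}$$
belong to $K^+$, have unit length, and have inner product $-\cos\theta$. This proves (a).

Thus neither $K$ nor $K^+$ is contained in $\mathbb Re$. For $x\in K\setminus\mathbb Re$ and $z\in K^+\setminus\mathbb Re$ one has $\langle z,Px\rangle\ge0$ for all $P$, so $x_0z_0>0$ by Lemma 1. All these heights therefore have the same sign, which we may take to be positive. Then $-e$ belongs to neither cone, since it has a negative product with some vector of the other. □

Sharpness will be proved with a single family of cones. Let $k=\lfloor n/2\rfloor$, and consider the unit vectors of $e^\perp$
$$a=\frac{(n-1,-1,\dots,-1)}{\sqrt{n(n-1)}},\qquad b=\frac1{\sqrt{2k}}\,(\underbrace{1,\dots,1}_{k},\underbrace{0}_{n-2k},\underbrace{-1,\dots,-1}_{k}).$$
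The vector $-b$ is a permutation of $b$, and
$$|\langle a,Pb\rangle|=\sqrt{\tfrac n{n-1}}\ |(Pb)_1|\le c_n\qquad\forall P\in\Pi_n. \tag{12}$$
For $0<\phi\le\psi<\pi/2$, let $K_{\phi,\psi}$ be the convex cone generated by the unit vectors
$$(\cos\phi)e+(\sin\phi)z\quad(z\in e^\perp,\ \|z\|=1),\qquad(\cos\psi)e+(\sin\psi)Pb\quad(P\in\Pi_n). \tag{13}$$
This cone is permutation invariant. It is closed, because its generators form a compact set of vectors of positive height.

The cone $K_{\phi,\psi}$ lies between the circular cones with axis $e$ and half-apertures $\phi$ and $\psi$. Since it contains $(\cos\psi)e\pm(\sin\psi)b$, its maximal angle is $2\psi$. It also contains the unit vectors
$$u_\pm=(\cos\phi)e\pm(\sin\phi)a,$$
which form the angle $2\phi$.

### 3.1 Critical angles of a spectral cone

By Lemmas 5 and 6, a spectral cone with maximal angle $\pi$ has no proper critical angle. The restriction $\Theta<\pi$ below therefore excludes nothing.

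**Theorem 2.** *Let $n\ge3$ and $0<\theta\le\Theta<\pi$. The following conditions are equivalent:*

(a) *some spectral cone in $\mathbb S_n$ with maximal angle $\Theta$ has $\theta$ as a critical angle,*

(b) *some pointed and solid spectral cone in $\mathbb S_n$ with maximal angle $\Theta$ has $\theta$ as its smallest proper critical angle,*

(c) *$\tan(\theta/2)\ge c_n\tan(\Theta/2)$.*

*Proof.* Put $\phi=\theta/2$ and $\psi=\Theta/2$. By Lemma 5 we may work with permutation invariant cones. Clearly (b) implies (a).

Let $K$ be as in (a), with its sign chosen as in Lemma 6. Take a pair of unit vectors in $K^+$ with half-angle $\pi/2-\phi$, and a pair of unit vectors in $K$ with half-angle $\psi$. These pairs satisfy (7) with $\kappa=0$. Theorem 1 gives
$$\sin\phi\cos\psi-c_n\cos\phi\sin\psi\ge0, \tag{14}$$
which is (c).

Suppose now that (14) holds, and take $K=K_{\phi,\psi}$. One has
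$$u_\mp-(\cos2\phi)u_\pm=(\sin2\phi)\big[(\sin\phi)e\mp(\cos\phi)a\big].$$
The vectors in brackets have nonnegative products with the generators of the first kind in (13), since $|\langle a,z\rangle|\le1$. By (12) and (14), the same is true for the generators of the second kind. So $(u_+,u_-)$ is a critical pair.

Moreover, $K^+$ lies in the circular cone with axis $e$ and half-aperture $\pi/2-\phi$. By Lemma 6(a), no proper critical angle of $K$ is smaller than $2\phi$. Finally, the associated spectral cone lies between the circular cones of half-apertures $\phi$ and $\psi$ around the identity matrix, so it is pointed and solid. This proves (b). □

The indices of pointedness and solidity discussed in [5] are the cosines of $\theta_{\max}(\mathcal M)/2$ and $\theta_{\max}(\mathcal M^+)/2$. The next corollary describes all their joint values.

**Corollary 1.** *Every pointed and solid spectral cone $\mathcal M\subset\mathbb S_n$ satisfies*
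$$1\le\tan\frac{\theta_{\max}(\mathcal M)}2\ \tan\frac{\theta_{\max}(\mathcal M^+)}2\le\frac1{c_n}. \tag{15}$$
*Every pair of angles in $(0,\pi)$ compatible with (15) is realized by such a cone and its dual.*

*Proof.* The smallest proper critical angle of a pointed and solid cone $\mathcal M$ is $\pi-\theta_{\max}(\mathcal M^+)$, see [5, Section 1] and [7]. Apply the equivalence of (b) and (c) in Theorem 2. □

**Remark 1.** The upper bound in (15) is attained by a familiar cone, that of the matrices whose lower half of the spectrum has a nonnegative sum:
$$\mathcal H_n=\big\{A\in\mathbb S_n:\ \lambda_1(A)+\dots+\lambda_k(A)+(n/2-k)\lambda_{k+1}(A)\ge0\big\},\qquad k=\lfloor n/2\rfloor.$$
For even $n$ this is example (23) of [5] with $m=n/2$.

The associated cone $K$ is the dual of the cone generated by the permutations of $e+\sqrt{2k/n}\,b$. Thus $K^+$ contains $e\pm\sqrt{2k/n}\,b$. By (12), $K$ contains $e\pm\sqrt{n-1}\,a$. The tangents of the two half-angles have product $1/c_n$, so by (15) both pairs realize maximal angles. In particular, $\theta_{\max}(\mathcal H_n)=\arccos(2/n-1)$.

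### 3.2 Nash angles of a spectral cone

**Theorem 3.** *Let $n\ge3$ and $0<\theta\le\Theta<\pi$. Some spectral cone in $\mathbb S_n$ with maximal angle $\Theta$ has $\theta$ as a Nash angle if and only if both (1) and (2) hold. When $\theta\ge\pi/2$, condition (2) follows from (1).*

*Proof.* We keep the notation $\phi=\theta/2$, $\psi=\Theta/2$ and $F(\phi,\psi)$, so that (2) reads $\cos\theta\le F(\phi,\psi)$. If (1) holds and $\theta\ge\pi/2$, then
$$F(\phi,\psi)\ge\cos\psi\Big(\cos\phi-\frac{\sin^2\phi}{\cos\phi}\Big)=\frac{\cos\psi}{\cos\phi}\cos\theta\ge\cos\theta.$$
This proves the last assertion.

Let $K$ be a permutation invariant cone with maximal angle $\Theta$, and let $(u,v)$ be a Nash angular equilibrium with angle $\theta$. This pair is critical, so (1) holds by Theorem 2. It remains to prove (2) when $\theta<\pi/2$. Choose the sign of $K$ as in Lemma 6, and let $(x,y)$ realize the maximal angle. All the vectors $Px$ and $Py$ are unit vectors of $K$. Hence (7) holds with $\kappa=\cos\theta$, and Theorem 1 gives (2).

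Conversely, assume (1) and (2), and take $K=K_{\phi,\psi}$. We already know that $(u_+,u_-)$ is a critical pair. If $\theta\ge\pi/2$, then every unit vector $x\in K$ satisfies
$$\langle u_\pm,x\rangle\ge(\cos\theta)\langle u_\mp,x\rangle\ge\cos\theta.$$
If $\theta<\pi/2$, then each of the two sets $\{x:\langle u_\pm,x\rangle\ge(\cos\theta)\|x\|\}$ is a convex cone. It contains the generators of the first kind in (13). By (12) and (2), it also contains those of the second kind, and hence all of $K$. In both cases $(u_+,u_-)$ is a Nash angular equilibrium. Lemma 5 transfers these conclusions to $\mathbb S_n$. □

**Remark 2.** The bounds extend to other symmetry groups. Let $n\ge5$, and let $G$ be a compact group of orthogonal maps of $\mathbb R^n$ that fixes $e$ and acts irreducibly on $e^\perp$. Lemma 1 holds for the Haar measure of $G$, because a symmetric operator on $e^\perp$ commuting with $G$ is scalar. The triangle inequality in $L^2(G)$ then gives Lemma 3 with both constants equal to $1/\sqrt{n-1}\le1/2$. The proofs of Theorem 1 and Lemma 6 use nothing else about the group. Hence the proper critical angles of a $G$-invariant cone satisfy (1), and its proper Nash angles satisfy (2), with $1/\sqrt{n-1}$ in place of $c_n$.

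### 3.3 Nash threshold coefficient of a spectral cone

We can now give the spectral counterpart of Proposition 1 in [5].

**Theorem 4.** *For every $n\ge3$,*
$$\inf_{\substack{\mathcal M\subset\mathbb S_n\\ \mathcal M\text{ spectral}}}\beta_{\mathcal M}\ =\ \beta_n\ =\ \begin{cases}\dfrac{1+\sqrt{3n-2}}{3\sqrt{n-1}}&\text{if $n$ is even},\\[2.5ex] \dfrac{\sqrt n+\sqrt{3n^2-5n+3}}{3(n-1)}&\text{if $n$ is odd}.\end{cases}$$
*The infimum is not attained.*

*Proof.* The displayed number is (3), the positive root of $g(\beta)=3\beta^2-2c_n\beta-1$. Since $g(c_n)<0<g(1)$, one has $c_n<\beta_n<1$. For $0<\phi\le\psi<\pi/2$ put $\beta=\sin\phi/\sin\psi$. The identity
$$2\cos\phi\cos\psi=2-\sin^2\phi-\sin^2\psi-(\cos\phi-\cos\psi)^2$$
shows that (2), with $\theta=2\phi$ and $\Theta=2\psi$, is equivalent to
$$g(\beta)\ge\Big(\frac{\cos\phi-\cos\psi}{\sin\psi}\Big)^2. \tag{16}$$

Let $\mathcal M$ be a spectral cone with $\beta_{\mathcal M}<1$, and let $2\psi$ be its maximal angle. The Nash angular equilibria of $\mathcal M$ form a compact set, so $\beta_{\mathcal M}=\sin\phi/\sin\psi$ for some Nash angle $2\phi<2\psi$. This angle is proper, since only a half-line has $0$ as a Nash angle. By Theorem 3, inequality (16) holds, and its right-hand side is positive. Hence $\beta_{\mathcal M}>\beta_n$.

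Conversely, fix $\beta\in(\beta_n,1)$, and let $\psi\to0$ with $\sin\phi=\beta\sin\psi$. The right-hand side of (16) tends to $0$, whereas $g(\beta)>0$. Also, $\tan\phi/\tan\psi$ tends to $\beta>c_n$. So (1) and (2) hold for small $\psi$, and Theorem 3 provides a spectral cone with $\beta_{\mathcal M}\le\beta$. □

**Remark 3.** The sequence $c_n$ decreases to $0$. Hence $\beta_n$ decreases from $\beta_3=(\sqrt3+\sqrt{15})/6\approx0.934$ to the constant $\sqrt3/3$ of [6], and the gap is asymptotic to $1/(3\sqrt n)$. The inequality $\beta_n>\sqrt2/2$ is equivalent to $c_n^2>1/8$. Since $c_9^2=9/64$ and $c_{10}^2=1/9$, spectral cones have a better worst-case Nash threshold than elliptic cones for $3\le n\le9$, and a worse one for $n\ge10$.
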